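# The Limits of Single-Period Portfolio Optimization with Many Risky Assets and Power-Law Transaction Costs

Claude

*Autonomous unpublished manuscript*

## Abstract

With iid price changes and proportional transaction costs, DeMiguel, Mei, and Nogales solve the multiperiod mean-variance problem with one single-period problem. We ask how far this reduction extends to costs with exponent $p>1$. The investor may solve a single-period problem at every date with the best time-varying weights, and we measure her shortfall from frictionless utility. For $1<p\le 14/13$ the reduction fails even approximately. We construct markets with $N$ uncorrelated stocks and one index in which, for large costs, long horizons, and no discounting, her shortfall exceeds the optimal one by a factor exponential in $N$. No fixed look-ahead repairs this. For $6/5\le p\le2$, in contrast, the best weights are within a universal factor of optimal. The worst-case factor exceeds $1.22$ for $p=3/2$. For $p=2$ it equals $\sqrt{\pi/2}$ in the undiscounted large-cost limit.

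*Keywords:* Portfolio optimization, myopic policies, market impact, lower bounds.

*JEL Classification:* G11, C61.

## 1 Introduction

DeMiguel, Mei, and Nogales (2014), hereafter DMN, study an investor with multiperiod mean-variance utility, iid price changes, and transaction costs that grow as the $p$th power of the trade. For $p=1$ they prove that she should trade once, to the solution of a single-period problem with a rescaled cost parameter. For $p>1$ their optimality conditions link each trade to all future portfolios. They also find empirically that repeating the *unscaled* single-period problem can be expensive, and that the comparative statics of the losses for $p=1.5$ lie between those for $p=1$ and $p=2$.

Rescaling is a common remedy for myopia. Gârleanu and Pedersen (2013) show that a static problem with modified parameters can reproduce the dynamic optimum when costs are quadratic and proportional to the covariance matrix. Brown and Smith (2011) evaluate one-step heuristics with rescaled costs, and Boyd et al. (2017) treat the weights in single-period and receding-horizon problems as parameters to be tuned. Boyd et al. (2024) argue that single-period methods usually suffice, but name portfolio transitions as an exception. The DMN problem is such a transition. We are not aware of a worst-case analysis of optimally rescaled policies for it.

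This paper contains three results. The first, and the main one, is that the DMN reduction has no approximate version for exponents just above one. For $1<p\le14/13$ we give markets with $N$ uncorrelated stocks and one index in which every rescaled policy has a shortfall exponentially larger, in $N$, than the optimal one. The markets have large costs, long horizons, and no discounting. The weights may change at every date, and the investor may plan any fixed number of periods ahead.

The second result is that this failure disappears for larger exponents. For $6/5\le p\le2$, which includes square-root price impact, some sequence of single-period problems is within a universal factor of optimal, for every number of assets, horizon, and discount rate. The worst-case factor is therefore one at $p=1$, infinite immediately above one, and finite again from $6/5$ to $2$.

The third result is an explicit lower bound, greater than one, on this factor for every $p\in(1,2]$. For quadratic costs the bound is $\sqrt{\pi/2}$, and a simple schedule of weights attains it in the undiscounted large-cost limit.

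The closest mathematical work concerns descent methods. Chen, Goel, and Wierman (2018) obtain competitive ratios for online optimization with switching costs. From them we take the idea of projecting onto a level set so as to balance the two costs. Their guarantee depends on the steepness of the objective and, for non-Euclidean norms, on the dimension, whereas ours depends on neither. Gupta, Balakrishnan, and Ramdas (2021) use geometrically spaced eigenvalues to produce long Euclidean descent paths on quadratics, and we use that device for the third result. Those paths never move away from the minimizer, while the path in our main example moves exponentially far away. Self-similar bad trajectories appear in the lower bounds for matching pursuit of Livshitz and Temlyakov (2003) and Klusowski and Siegel (2023), where the geometry is that of an $\ell_1$ norm over a specially designed dictionary. Our limiting dynamics are a network analogue of the dual porous medium equation of Bernis, Hulshof, and Vázquez (1993). Comparison with a self-similar barrier is a standard technique for such equations.

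Section 2 sets up the problem. Section 3 gives the main example, Section 4 treats market impact costs, and Section 5 quadratic costs. Section 6 concludes, and Appendix A has the proofs.

## 2 General Framework

We keep the DMN model and require its two matrices to be nonsingular.

**Assumption 1.** *Excess price changes are iid, with mean $\mu$ and positive definite covariance matrix $\Sigma$. The cost matrix $\Lambda$ is positive definite, $\gamma,\kappa>0$, $0\le\rho<1$, and $T$ is finite.*

Starting from $x_0$, the investor maximizes

$$\sum_{t=1}^T\Big[(1-\rho)^t\big(x_t^\top\mu-\tfrac\gamma2x_t^\top\Sigma x_t\big)-(1-\rho)^{t-1}\kappa\|\Lambda^{1/p}(x_t-x_{t-1})\|_p^p\Big].$$

Let $x^*=\Sigma^{-1}\mu/\gamma$ be the Markowitz portfolio, and put

$$z_t=\Lambda^{1/p}(x_t-x^*),\qquad S=\tfrac{(1-\rho)\gamma}{2}\Lambda^{-1/p}\Sigma\Lambda^{-1/p},\qquad a(z)=z^\top Sz .$$

From now on $\|\cdot\|$ is the $p$-norm. Completing the square shows that utility falls short of its frictionless value by

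$$W=\sum_{t=1}^T(1-\rho)^{t-1}\big[a(z_t)+\kappa\|z_t-z_{t-1}\|^p\big].\tag{1}$$

We call $W$ the *shortfall*, write $W^*$ for its minimum, and assume $z_0\ne0$. We compare policies by ratios of shortfalls, whereas DMN report losses as a share of total utility.

A *$k$-period policy* picks arbitrary weights $\omega_1,\dots,\omega_k\ge0$ at each date $t$, solves

$$\min_{y_1,\dots,y_k}\ \sum_{s=1}^k\big[\omega_s\,a(y_s)+\|y_s-y_{s-1}\|^p\big],\qquad y_0=z_{t-1},\tag{2}$$

and sets $z_t=y_1$. The weights may depend on the date and on all the data. Let $W_k$ be the infimum of the shortfall over such policies. For $k=1$, the choice $\omega_1=1/\kappa$ gives the static policy of DMN, and other choices rescale risk aversion or costs. The *price of myopia* is

$$P(p)=\sup\ W_1/W^*,$$

where the supremum is over all numbers of assets and all data satisfying Assumption 1.

Theorem 1 of DMN implies $P(1)=1$: use the weight $\kappa^{-1}\sum_{t=1}^T(1-\rho)^{t-1}$ at the first date and zero afterwards.

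For $1<p\le2$, let $q=p/(p-1)\ge2$ and $\Upsilon=p^{1/p}q^{1/q}$. Write $\varphi_r(s)=|s|^{r-1}\operatorname{sign}(s)$, applied componentwise, so that $\varphi_q$ is the inverse of $\varphi_p$. The *descent path* $z(\tau)$ and its risk-weighted length are defined by

$$z'(\tau)=-\varphi_q(Sz(\tau)),\quad z(0)=z_0,\qquad L(\tau)=\int_0^\tau a(z(s))^{1/q}\|z'(s)\|\,ds.\tag{3}$$

The vector field is locally Lipschitz, and $\frac{d}{d\tau}a(z)=-2\|z'\|^p$. Hence the path exists for all $\tau\ge0$ and never reaches zero.

By the *large-cost limit* we mean that $S$ and $z_0$ are fixed, $\rho=0$, and $\kappa\to\infty$ with arbitrary horizons $T\ge\kappa$.

**Proposition 1.** *Let Assumption 1 hold and $1<p\le2$. For every $\tau>0$:*

1. *For each fixed $k$, $\ \liminf\kappa^{-1/p}W_k\ge\Upsilon L(\tau)$ in the large-cost limit.*
2. $\|z(\tau)-z_0\|\le2L(\tau)^{1/p}\tau^{1/q^2}$.

Large costs force small trades. The weights then determine how fast the investor travels along the descent path, but they cannot take her off it.

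## 3 Nearly Proportional Transaction Costs

Throughout this section $1<p\le14/13$, or equivalently $q\ge14$.

### 3.1 The market

Set

$$\delta=\frac1{q-2},\qquad \varepsilon=2\Big(\frac23\Big)^{q-1}.$$

Let $h>0$ be a small number depending only on $p$, which is fixed in the proof. For $i=1,\dots,N$, define

$$m_i=e^{\delta ih},\qquad r_i=\tfrac32e^{-ih},\qquad c_i=m_ir_i,$$

and let

$$m_0=1+\frac1{1-e^{-\delta h}},\qquad\sigma_N=\frac{Nh}{1-\varepsilon},\qquad\zeta=e^{-\sigma_N}.$$

There are $N$ stocks with uncorrelated price changes $R_i$ of variance $c_im_i^{-2/p}$. There is also an index with price change $m_0^{-1/p}\big(\sum_im_i^{1/p}R_i+e\big)$, where the tracking error $e$ has variance $\zeta$ and is uncorrelated with the stocks. Take $\Lambda=I$, $\gamma=2$, $\rho=0$, and any $\mu$.

Write the deviation from $x^*$ as $m_0^{1/p}g$ in the index and $-m_i^{1/p}f_i$ in stock $i$. Then

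$$a(z)=\sum_{i=1}^Nc_i(g-f_i)^2+\zeta g^2.\tag{4}$$

The investor starts from $g=1$ and $f=0$. She holds too much of the index and is otherwise on target.

### 3.2 The lower bound

**Theorem 1.** *Let $1<p\le14/13$. There are constants $C_1,C_2>0$, depending only on $p$, with the following property. For every $N$ and $k$ there is a $\kappa_0$ such that, in the market of Section 3.1,*

$$W_k\ge C_1e^{C_2N}\,W^*\qquad\text{whenever }T\ge\kappa\ge\kappa_0 .$$

*In particular, $P(p)=\infty$.*

The mechanism is a cascade of hedges. Selling the index at a constant rate has a shortfall of order $\kappa^{1/p}$, uniformly in $N$. The myopic investor also shorts the most volatile stocks, because this lowers risk quickly. Once she has sold a little of the index, those stocks are overhedged while the calmer ones are still unhedged. The two effects nearly cancel in the marginal risk of the index, so she sells it very slowly. Instead she shorts ever calmer stocks in ever larger amounts, and her portfolio moves exponentially far from the target.

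We add three remarks. First, zero discounting is not essential. For $\rho\le1/(2T)$ all discount weights lie in $[1/2,1]$, so the bound holds with $C_1/2$.

Second, the specification $\Lambda=\Sigma$ gives no protection. In that case $S$ is proportional to $\Sigma^{1-2/p}$, which ranges over all positive definite matrices when $p<2$. Restricting attention to $\Lambda=\Sigma$ therefore leaves $P(p)$ unchanged for $p<2$.

Third, $C_2$ is small and the covariance matrices are very badly conditioned. The theorem rules out a general guarantee. It does not predict large losses in a calibrated market.

## 4 Market Impact Costs

### 4.1 A bound independent of the number of assets

Let

$$M_p=\max_{0\le t\le1}\frac{t^{p-1}-t}{1+t^p}.$$

This constant is known from the study of the numerical index of $L_p$; see Martín, Merí, and Popov (2009).

**Theorem 2.** *Let Assumption 1 hold and $1<p\le2$.*

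1. *If $M_p<\sqrt{2/q}$, then $P(p)<\infty$.*
2. *There is an absolute constant $C$ such that $P(p)\le C$ for all $p\in[6/5,2]$.*

Outside the Euclidean case, a trade that lowers risk may increase the distance to the target. The constant $M_p$ limits this increase. When $M_p<\sqrt{2/q}$, any such trade lowers risk fast enough to compensate. Numerically, the condition holds down to about $p=1.172$, although we do not use this fact.

The weights in the proof are chosen with knowledge of the optimal policy, and we do not optimize $C$. The theorem thus measures what tuning can achieve. It does not supply a cheap way to tune.

### 4.2 An explicit lower bound

Let $\psi$ solve $\psi'=-\psi^{q-1}$ with $\psi(0)=1$. Thus $\psi(s)=(1+(q-2)s)^{-1/(q-2)}$ for $q>2$, and $\psi(s)=e^{-s}$ for $q=2$. Define

$$\nu(p)=\Big(1+\frac2q\Big)(2q)^{-1/p}\int_0^\infty s^{-1/p}\psi(s)^2\,ds .$$

**Theorem 3.** *Let $1<p\le2$. Then $P(p)\ge\nu(p)>1$. More precisely, for every $\nu<\nu(p)$ there is a market of uncorrelated assets with $\Lambda=I$ in which, for each fixed $k$, $\liminf W_k/W^*\ge\nu$ in the large-cost limit.*

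For square-root price impact the integral equals $4\pi/(3\sqrt3)$. Theorems 2 and 3 then give

$$1.22<\frac{20\pi}{9\sqrt3\cdot6^{2/3}}\le P(3/2)<\infty .$$

## 5 Quadratic Transaction Costs

For $p=2$ we have $\nu(2)=\sqrt{\pi/2}$. In the large-cost limit, one schedule of weights matches this bound in every market.

**Theorem 4.** *Let Assumption 1 hold and $p=2$. The single-period policy that uses the weight $2t/\kappa$ at date $t$ satisfies $\limsup W/W^*\le\sqrt{\pi/2}$ in the large-cost limit, for all $S$ and $z_0$. No smaller constant is valid in all markets, for any $k$-period policies with fixed $k$.*

In words, the investor divides her transaction costs by $2t$ at date $t$. She needs no knowledge of the time scales on which the different assets should be traded.

## 6 Conclusions

Within the power-law family with $1\le p\le2$, the DMN reduction to single-period optimization is exact in all markets only for proportional costs. It survives up to a universal factor for $6/5\le p\le2$. For $1<p\le14/13$ it fails by a factor exponential in the number of assets, even with a fixed look-ahead.

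We have not determined where between $14/13$ and $6/5$ the price of myopia becomes finite, nor whether a single critical exponent separates the two regimes. We also leave open whether $P(2)=\sqrt{\pi/2}$ when all cost levels and horizons are allowed.

## A Proofs of all results

### Proof of Proposition 1

**Part 1.** We first describe one trade. Let $z=y_0$ and $d=y_1-z$ in (2), and let $\bar\omega=\sum_s\omega_s$. If $\bar\omega=0$, then $d=0$. Otherwise, summing the first-order conditions over $s$ gives $p\varphi_p(-d)=2S\sum_s\omega_sy_s$. Hence

$$d=-\beta\,\varphi_q(S\xi),\qquad \beta=(2\bar\omega/p)^{q-1},\qquad\xi=\sum_s\omega_sy_s/\bar\omega.\tag{A1}$$

The objective is also stationary under a common rescaling of $y_1,\dots,y_k$. This gives

$$2\sum_s\omega_sa(y_s)+p\sum_s\|y_s-y_{s-1}\|^p=-p\langle\varphi_p(d),z\rangle\le p\|d\|^{p-1}\|z\|.$$

By Hölder's inequality,

$$\|\xi-z\|\le\sum_s\|y_s-y_{s-1}\|\le(k\|d\|)^{1/q}\|z\|^{1/p}.\tag{A2}$$

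Now take a sequence of policies with $\kappa\to\infty$. We may assume that $W=O(\kappa^{1/p})$. The trades $d_t$ then satisfy $\max_t\|d_t\|^p\le W/\kappa\to0$.

Let $\beta_t$ and $\xi_t$ be given by (A1), with $\beta_t=0$ and $\xi_t=z_{t-1}$ when all weights vanish. Put $\tau_t=\beta_1+\dots+\beta_t$, and let $Z$ be the piecewise linear path with $Z(\tau_t)=z_t$. On its $t$th segment, $Z'=-\varphi_q(S\xi_t)$.

Fix a ball that contains the descent path in its interior. While $Z$ stays in this ball, (A2) shows that $\xi_t-Z\to0$ uniformly on the $t$th segment, and uniformly in $t$. Gronwall's inequality then shows that $Z$ converges uniformly to the descent path on $[0,\min(\tau,\tau_T)]$. In particular, $Z$ does not leave the ball on this interval for large $\kappa$.

If $\tau_T\le\tau$, then for large $\kappa$ every $z_t$ has $a(z_t)\ge a(z(\tau))/2>0$. This gives $W\ge\kappa\,a(z(\tau))/2$, contrary to $W=O(\kappa^{1/p})$. Hence $\tau_T>\tau$ for large $\kappa$.

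Young's inequality gives

$$a+\kappa\ell^p\ge\Upsilon\kappa^{1/p}a^{1/q}\ell,\quad\text{with equality when }a=(p-1)\kappa\ell^p.\tag{A3}$$

Therefore

$$\kappa^{-1/p}W\ge\Upsilon\sum_ta(z_t)^{1/q}\beta_t\|\varphi_q(S\xi_t)\|\ge\Upsilon L(\tau)-o(1).$$

**Part 2.** Let $a_*>0$. While $a(z)\ge a_*$, the path covers a distance of at most $L(\tau)a_*^{-1/q}$. On the remaining interval $\int\|z'\|^p\le a_*/2$, so by Hölder's inequality the path covers at most $\tau^{1/q}a_*^{1/p}$. For $a_*=L(\tau)\tau^{-1/q}$, both bounds equal $L(\tau)^{1/p}\tau^{1/q^2}$. $\square$

### Proof of Theorem 1

**Step 1: the optimal shortfall.** By (4), $a(z_0)=\sum_ic_i+\zeta$, which is bounded independently of $N$ because $c_i=\frac32e^{-(1-\delta)ih}$. Also $\|z_0\|^p=m_0$. Selling the excess index position in $n=\lceil\kappa^{1/p}\rceil$ equal parts gives, for large $\kappa$,

$$W^*\le na(z_0)+\kappa m_0n^{1-p}\le\big(2a(z_0)+m_0\big)\kappa^{1/p}.$$

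By Part 1 of Proposition 1, it remains to find a $\tau_N$ for which $L(\tau_N)$ grows exponentially in $N$.

**Step 2: a profile.** Let $U=\delta^{-1}\ln\frac32$, and define the Lipschitz function

$$Y(u)=\begin{cases}\frac32e^{u},&u\le0,\\ \frac32e^{-\delta u},&0\le u\le U,\\ 1+U-u,&U\le u\le U+2,\\ -1,&u\ge U+2.\end{cases}$$

Put $K(u)=2e^{u-U}=\frac32\varepsilon e^u$. We claim that, away from the three corners,

$$(1-\varepsilon)Y'\ \ge\ Y-K\big(1+\varphi_q(Y)\big).\tag{A4}$$

- For $u<0$, we have $Y'=Y>0$ and $K=\varepsilon Y$, so (A4) holds.
- For $0<u<U$, we have $KY^{q-2}=2$. The right side is at most $-Y$, and the left side is $-(1-\varepsilon)\delta Y$.
- For $U<u<U+2$, we have $K\ge2$, and the left side is $-(1-\varepsilon)$. If $Y\ge0$, the right side is at most $Y-2\le-1$. If $Y<0$, then $1+\varphi_q(Y)\ge1+Y\ge0$, so the right side is again at most $-1$.
- For $u>U+2$, the two sides are $0$ and $-1$.

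Next let $H(u)=e^{-\delta u}Y(u)$. Direct integration and the bound $1-e^{-2\delta}\ge2\delta-2\delta^2$ give

$$3\delta\int_{\mathbb R}H=\frac94\cdot\frac{1+\delta}{1-\delta}+1-\frac{2(1-e^{-2\delta})}{\delta}\le\frac94\cdot\frac{1+\delta}{1-\delta}-3+4\delta\le-\frac1{132}.$$

The last step uses $\delta\le1/12$. The function $H$ is continuous and integrable, with finite total variation $\operatorname{Var}H$. Hence $|h\sum_{i\in\mathbb Z}H(u-ih)-\int H|\le h\operatorname{Var}H$ for every $u$. We fix $h=|\int H|/\operatorname{Var}H$. Then

$$\sum_{i\in\mathbb Z}e^{\delta ih}\,Y(u-ih)\le0\qquad\text{for all }u.$$

Suppose $u\le Nh$. The terms with $i>N$ are positive, and in the terms with $i\le0$ we have $Y\ge-1$. Therefore

$$\sum_{i=1}^Nm_iY(u-ih)\le\sum_{i\le0}e^{\delta ih}=m_0-1.\tag{A5}$$

**Step 3: a barrier.** In the variables of (4), the descent path solves

$$f_i'=\varphi_q\big(r_i(g-f_i)\big),\qquad g'=-\varphi_q\Big(\frac{\sum_ic_i(g-f_i)+\zeta g}{m_0}\Big).\tag{A6}$$

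For $0\le\sigma\le\sigma_N$, let $u_i=(1-\varepsilon)\sigma-ih$, and define

$$G=e^{-\varepsilon\sigma},\qquad F_i=G-\frac{e^{-\sigma}Y(u_i)}{r_i},\qquad\tau(\sigma)=\varepsilon\int_0^\sigma e^{(q-1-\varepsilon)s}\,ds .$$

At $\sigma=0$ we have $G=1$ and $F_i=0$. We regard $(G,F)$ as a function of $\tau$ and show that it is a subsolution of (A6). Note that $d\tau/d\sigma=\varepsilon Ge^{(q-1)\sigma}$.

For the stocks, (A4) and the identity $e^{-\sigma}K(u_i)/r_i=\varepsilon G$ give, almost everywhere,

$$\frac{dF_i}{d\sigma}=-\varepsilon G-\frac{e^{-\sigma}}{r_i}\big[(1-\varepsilon)Y'(u_i)-Y(u_i)\big]\le\varepsilon G\,\varphi_q(Y(u_i)).$$

Hence

$$\frac{dF_i}{d\tau}\le\varphi_q\big(e^{-\sigma}Y(u_i)\big)=\varphi_q\big(r_i(G-F_i)\big).$$

For the index, (A5) and $\zeta G\le e^{-\sigma}$ give $\sum_ic_i(G-F_i)+\zeta G\le m_0e^{-\sigma}$. Hence

$$\frac{dG}{d\tau}=-\varphi_q(e^{-\sigma})\le-\varphi_q\Big(\frac{\sum_ic_i(G-F_i)+\zeta G}{m_0}\Big).$$

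Write (A6) as $X'=\Psi(X)$, and let $\underline X=(G,F)$. Each component of $\Psi$ is locally Lipschitz and nondecreasing in the other coordinates, so the standard comparison argument applies. Let $D=\sum_j(\underline X_j-X_j)^+$. Wherever $\underline X_j>X_j$,

$$(\underline X_j-X_j)'\le\Psi_j\big(\max(\underline X,X)\big)-\Psi_j(X)\le\text{const}\cdot D .$$

Since $D(0)=0$, Gronwall's inequality gives $D\equiv0$. Thus $f_i\ge F_i$ up to the time $\tau_N=\tau(\sigma_N)$.

**Step 4: the length of the path.** Let $n_0=\lceil(U+1)/h\rceil$. We may assume $N>n_0$, since smaller $N$ are covered by reducing $C_1$. Put $j=N-n_0$.

At $\sigma=\sigma_N$ we have $u_j=n_0h\ge U+1$, so $Y(u_j)\le0$. Hence $f_j(\tau_N)\ge e^{-\varepsilon\sigma_N}$. Since $f_j(0)=0$,

$$\|z(\tau_N)-z_0\|\ge m_j^{1/p}e^{-\varepsilon\sigma_N}=e^{-\delta n_0h/p}\exp\Big[\Big(\frac{\delta(1-\varepsilon)}p-\varepsilon\Big)\sigma_N\Big].$$

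Moreover, $\tau_N\le e^{(q-1-\varepsilon)\sigma_N}$. Part 2 of Proposition 1 now gives

$$L(\tau_N)\ge2^{-p}e^{-\delta n_0h}\,e^{p\Gamma\sigma_N},$$

where

$$\Gamma=\frac{\delta(1-\varepsilon)}p-\varepsilon-\frac{q-1-\varepsilon}{q^2}=\frac{(q-1)\big[2-\varepsilon(q^2-2)\big]}{q^2(q-2)}.$$

Thus $\Gamma>0$ exactly when $(3/2)^{q-1}>q^2-2$. This holds at $q=14$, because $(3/2)^{13}=1594323/8192>194$. It persists for $q>14$, because there $\ln\frac32>2q/(q^2-2)$. The theorem follows with $C_2=p\Gamma h/(1-\varepsilon)$. $\square$

### Proof of Theorem 2

**Part 1.** After rescaling $z$ and $S$, we may take $\kappa=1$. We also allow the weight $\omega_1=\infty$, meaning a trade to $0$. This does not change $W_1$, because the solution of (2) with $k=1$ is continuous in $(\omega_1,y_0)\in[0,\infty]\times\mathbb R^N$. By the Lagrange multiplier theorem, the following are then single-period trades from $z$:

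- moving to the nearest point of a set $\{a\le b\}$;
- moving to the minimizer of $a$ over a ball centered at $z$.

For real $u,v$, the definition of $M_p$ and homogeneity give $\varphi_p(v)u-\varphi_p(u)v\le M_p(|u|^p+|v|^p)$. Summing over coordinates, we obtain for unit vectors $u,v$

$$\langle\varphi_p(v),u\rangle-\langle\varphi_p(u),v\rangle\le2M_p.\tag{A7}$$

Choose $\epsilon\in(0,1)$ such that $\Delta=(1-\epsilon)\sqrt{2/q}-M_p>0$. Then choose $\theta\ge1/\Delta$ so large that $\eta=(2/\theta)^{q-1}$ satisfies

$$(1-\epsilon)^{1/q}(1+\eta)\le1-2\eta/\theta .$$

Put $B=1/(\epsilon^2(1-\epsilon))$ and $C_0=\max\{B,\,1+(2\theta)^q\}$. Define the potential $\Phi(z,w)=\theta\,a(z)^{1/q}\|z-w\|$.

*Claim.* For all $z$ and $w$, some single-period trade from $z$ to a point $\tilde z$ satisfies

$$a(\tilde z)+\|\tilde z-z\|^p+\Phi(\tilde z,w)\le\Phi(z,w)+C_0\,a(w).\tag{A8}$$

Write $\alpha=a(z)$, $b=a(w)$, and $R=\|z-w\|$. The point $\tilde z$ of $\{a\le b\}$ nearest to $z$ satisfies $\|\tilde z-z\|\le R$ and $\|\tilde z-w\|\le2R$. For this trade, the inequality $xy\le x^p+y^q$ gives

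$$a(\tilde z)+\|\tilde z-z\|^p+\Phi(\tilde z,w)\le b+R^p+2\theta b^{1/q}R\le2R^p+C_0b.\tag{A9}$$

This proves (A8) when $\theta\alpha^{1/q}\ge2R^{p-1}$. When $\alpha\le Bb$, not trading satisfies (A8).

In the remaining case, $\alpha>Bb$ and $\ell:=\alpha^{1/p}<\eta R$. Let $\tilde z$ minimize $a$ over the ball of radius $\ell$ around $z$. Put $\tilde\alpha=a(\tilde z)$ and $\tilde R=\|\tilde z-w\|$. Since $\tilde\alpha+\|\tilde z-z\|^p\le2\alpha$, it suffices to show that $\Phi$ falls by at least $2\alpha=2\alpha^{1/q}\ell$.

If $\tilde\alpha\le(1-\epsilon)\alpha$, then

$$\Phi(\tilde z,w)\le(1-\epsilon)^{1/q}(1+\eta)\Phi(z,w)\le\Phi(z,w)-2\eta\alpha^{1/q}R\le\Phi(z,w)-2\alpha .$$

Suppose instead that $\tilde\alpha>(1-\epsilon)\alpha$. Then $b<\epsilon^2\tilde\alpha$, so $\tilde z\ne0$ and $\tilde R>0$. Optimality over the ball gives $z-\tilde z=\ell v$, where $\|v\|=1$ and $\varphi_p(v)=S\tilde z/\|S\tilde z\|_q$. Let $u=(\tilde z-w)/\tilde R$ and $A=\langle\varphi_p(v),u\rangle$. The Cauchy–Schwarz inequality for $S$ gives

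$$A\tilde R\,\|S\tilde z\|_q=\langle S\tilde z,\tilde z-w\rangle\ge\tilde\alpha-\sqrt{\tilde\alpha b}\ge(1-\epsilon)\tilde\alpha\ge(1-\epsilon)^2\alpha .$$

In particular, $A>0$. Convexity of $a$ gives

$$\alpha-\tilde\alpha\ge2\ell\|S\tilde z\|_q\ge\frac{2(1-\epsilon)^2\alpha\ell}{A\tilde R}.$$

By concavity of $s\mapsto s^{1/q}$, it follows that

$$\tilde\alpha^{1/q}\tilde R\le\alpha^{1/q}\Big(\tilde R-\frac{2(1-\epsilon)^2\ell}{qA}\Big).$$

On the other hand, Hölder's inequality and (A7) give

$$R\ge\langle\varphi_p(u),\tilde Ru+\ell v\rangle\ge\tilde R+\ell(A-2M_p).$$

Combining the last two bounds with the arithmetic-geometric mean inequality, we find

$$\tilde\alpha^{1/q}\tilde R\le\alpha^{1/q}R-\alpha\Big(A+\frac{2(1-\epsilon)^2}{qA}-2M_p\Big)\le\alpha^{1/q}R-2\Delta\alpha .$$

Since $\theta\Delta\ge1$, the claim follows.

Now let $(w_t)$ be the optimal policy, with $w_0=z_0$, and put $n_t=\|w_t-w_{t-1}\|$. At date 1, make the trade in (A9) with $w=w_1$, for which $R=n_1$. At each date $t\ge2$, make the trade in (A8) with $w=w_t$. Let $\Phi_t=\Phi(z_t,w_t)$. Then

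$$\Phi(z_{t-1},w_t)\le\Phi_{t-1}+\theta a(z_{t-1})^{1/q}n_t\le\Phi_{t-1}+\tfrac12a(z_{t-1})+(2\theta)^pn_t^p .$$

With $C'=\max\{C_0,2,(2\theta)^p\}$, we obtain

$$a(z_t)+\|z_t-z_{t-1}\|^p+\Phi_t\le\Phi_{t-1}+\tfrac12a(z_{t-1})+C'\big[a(w_t)+n_t^p\big],$$

where the first two terms on the right are absent for $t=1$. Multiply by the nonincreasing weights $(1-\rho)^{t-1}$ and sum. This yields $W\le\frac12W+C'W^*$, so $P(p)\le2C'$.

**Part 2.** For $6/5\le p\le2$,

$$M_p\le\max_{0\le t\le1}(t^{1/5}-t)=\tfrac45\,5^{-1/4}<0.536,\qquad\sqrt{2/q}\ge3^{-1/2}>0.577 .$$

Thus $\epsilon=1/20$ gives $\Delta>0.01$. Since $2\le q\le6$, one value of $\theta$ works throughout the interval, and $C'$ is bounded. $\square$

### Proof of Theorem 3

Let

$$I_1=\int_0^\infty s^{1/q-1}\psi^2\,ds,\qquad I_2=\int_0^\infty s^{1/q}\psi^q\,ds .$$

Since $\psi^q=-(\psi^2)'/2$, integration by parts gives $I_2=I_1/(2q)$. Hence $\nu(p)=(1+2/q)I_1^{1/q}I_2^{1/p}$. The two integrands are not proportional, so Hölder's inequality is strict:

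$$I_1^{1/q}I_2^{1/p}>\int_0^\infty\psi^{2/q}|\psi'|\,ds=\frac q{q+2}.$$

Thus $\nu(p)>1$.

Take $N$ assets, $h=N^{-1/2}$, and $s_i=e^{-ih}$. Let $S$ be diagonal with entries $S_{ii}=s_i^{1/q+2/q^2}$, and let $z_{0,i}=s_i^{-1/q^2}$. Then $S_{ii}^{1/q}z_{0,i}^{1+2/q}=1$ for every $i$.

To bound $W^*$, move coordinate $i$ along the curve with $(p-1)|z_i'|^p=S_{ii}z_i^2$ until it reaches a small level $\eta$. Then continue to zero at constant speed. By the equality case of (A3),

$$\int\big(S_{ii}z_i^2+|z_i'|^p\big)=\Upsilon\frac q{q+2}+o(1)\qquad\text{as }\eta\to0 .$$

Sample these curves at the times $t\kappa^{-1/p}$, let $\kappa\to\infty$, and then let $\eta\to0$. This gives

$$\limsup\kappa^{-1/p}W^*\le\Upsilon N\frac q{q+2}.\tag{A10}$$

The descent path is $z_i(\tau)=z_{0,i}\psi(s_i\tau)$. Put $H_1(s)=s^{1/q}\psi(s)^2$ and $H_2(s)=s^{1+1/q}\psi(s)^q$. Then

$$a(z)=\tau^{-1/q}\sum_iH_1(s_i\tau),\qquad\|z'\|^p=\tau^{-1-1/q}\sum_iH_2(s_i\tau).$$

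The powers of $\tau$ in $a(z)^{1/q}\|z'\|$ combine to $\tau^{-1}$. The substitution $\tau=e^{vNh}$ therefore gives

$$\frac{L(e^{Nh})}N\ge\int_0^1\Big(h\sum_iH_1(s_ie^{vNh})\Big)^{1/q}\Big(h\sum_iH_2(s_ie^{vNh})\Big)^{1/p}dv .$$

As functions of $\ln s$, both $H_1$ and $H_2$ are integrable and of bounded variation. Since $h\to0$ and $Nh\to\infty$, the two Riemann sums tend to $I_1$ and $I_2$ for each $v\in(0,1)$. Fatou's lemma gives

$$\liminf_{N\to\infty}L(e^{Nh})/N\ge I_1^{1/q}I_2^{1/p}.$$

The theorem now follows from (A10) and Part 1 of Proposition 1, by taking $N$ large. $\square$

### Proof of Theorem 4

For $p=2$, an orthogonal change of variables diagonalizes $S$ and separates both (1) and (2). It therefore suffices to treat one coordinate $y$, with eigenvalue $s$. Let $\alpha=s/\kappa$, so that $\alpha\to0$ and $T\sqrt\alpha\to\infty$.

The stated policy gives $y_t=y_0\chi_t$, where $\chi_t=\prod_{j\le t}(1+2j\alpha)^{-1}$. Its shortfall is

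$$\kappa y_0^2\sum_{t\le T}\chi_t^2\,(\alpha+4t^2\alpha^2).$$

If $t\sqrt\alpha\to v$, then $\chi_t\to e^{-v^2}$. For $\alpha\le1$ and $v=t\sqrt\alpha$, we also have $\chi_t\le(1+t\alpha)^{-t/2}\le(1+v)^{-v/2}$. By dominated convergence, the shortfall is

$$\kappa\sqrt\alpha\,y_0^2\Big(\int_0^\infty(1+4v^2)e^{-2v^2}dv+o(1)\Big)=\kappa\sqrt\alpha\,y_0^2\big(\sqrt{\pi/2}+o(1)\big).$$

Now consider any policy. Let $d_t=y_{t-1}-y_t$, and write its shortfall as $\kappa w$, where $w=\sum_t(\alpha y_t^2+d_t^2)$. Then

$$y_{t-1}^2-y_t^2=2y_td_t+d_t^2\le\alpha^{-1/2}(\alpha y_t^2+d_t^2)+d_t^2 .$$

At some date $y_t^2\le w/(\alpha T)$. Summing up to that date gives

$$y_0^2\le w\big(\alpha^{-1/2}+1+(\alpha T)^{-1}\big).$$

Hence every policy has shortfall at least $(1-o(1))\,\kappa\sqrt\alpha\,y_0^2$. Adding over the coordinates proves the first assertion. The second is Theorem 3 with $p=2$. $\square$
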